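\documentclass[11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amsthm,esint}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[thm]{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\dv}{div}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\g}{\mathsf{g}}
\newcommand{\mmd}{\mathsf{MMD}}
\newcommand{\dissip}{\mathsf{D}}
\newcommand{\M}{\mathsf{M}}
\newcommand{\N}{\mathsf{N}}
\newcommand{\tail}{\mathsf{T}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Gc}{\mathcal{G}}
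\newcommand{\Bc}{\mathcal{B}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\indic}{\mathbf{1}}
\newcommand{\ep}{\varepsilon}
\newcommand{\step}[1]{\smallskip\noindent\underline{#1}\ }

\title{The Wasserstein slope of Coulomb discrepancies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We compute the Wasserstein slope of the squared Maximum Mean Discrepancy with Coulomb kernel on the torus $\T^d$, $d\ge2$, for a bounded target and an arbitrary source measure.

First, the slope is finite exactly when the Hardy--Littlewood maximal function of the Coulomb field is square integrable against the source. Such a source consists of a part with zero $(d-1)$-dimensional density and a rectifiable sheet with surface density $\Theta$. The squared slope is the dissipation of the mean field plus $\frac1{12}\int\Theta^3\,d\Hc^{d-1}$.

Second, the squared slope is the lower semicontinuous envelope of the dissipation of bounded densities, and it is a strong upper gradient, although the energy is not displacement convex. Among weak solutions with square integrable slope, the curves of maximal slope are exactly those that carry no sheet at almost every time. Every limit of the JKO scheme from finite-energy data is of this kind.

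Finally, the maximal function cannot be replaced by the field. For the uniform target, we construct absolutely continuous sources with energy of order one, arbitrarily small dissipation, and infinite slope.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Problem setting and variational structure}

Let $d\ge2$ and $n:=d-1$. Let $\g$ be the mean-zero solution of $-\Delta\g=\delta_0-1$ on $\T^d=\R^d/\mathbb Z^d$, and fix a target $\mu\in\Pc(\T^d)\cap L^\infty(\T^d)$. A source $\rho\in\Pc(\T^d)$ has potential, field, and energy
\begin{equation}
h:=\g\ast(\rho-\mu),\qquad E:=-\nabla h,\qquad
F(\rho):=\mmd^2(\rho,\mu)=\frac12\int_{\T^d}|E|^2\,dx\in[0,\infty].
\end{equation}
The formal gradient flow of $F$ for the distance $W_2$ is
\begin{equation}\label{eq:PDE}
\partial_t\rho+\dv(\rho E)=0.
\end{equation}
The size of the gradient of $F$ can be measured by the dissipation or by the descending slope:
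\begin{equation}
\dissip(\rho\mid\mu):=\int_{\T^d}|E|^2\,d\rho,\qquad
|\partial F|(\rho):=\limsup_{\eta\to\rho}\frac{(F(\rho)-F(\eta))_+}{W_2(\rho,\eta)}.
\end{equation}
We set $|\partial F|(\rho)=\infty$ if $F(\rho)=\infty$. Formally $|\partial F|^2=\dissip$. However, $E$ is defined only Lebesgue-almost everywhere, so $\dissip$ has no evident meaning for a singular source.

For this reason, Chodron de Courcel and Rosenzweig \cite[Theorem~1.3]{CR26} state their Polyak--\L{}ojasiewicz (PL) inequality in terms of the slope. They illustrate the difficulty with the charged hyperplane
\begin{equation}\label{eq:plane}
\mu\equiv1,\qquad \rho=\delta_0(dx_1)\otimes dx_2\cdots dx_d,
\end{equation}
whose field jumps on the support of $\rho$. Their formulation leads to the question of this paper: \emph{which sources have finite slope, and what is its value?}

\subsection{Literature review}

In \cite[Corollary~1.4]{CR26}, it is shown that $|\partial F|^2\le\dissip$ when $h\in C^1$, for instance when $\rho\in L^p$ with $p>d$. Boufad\`ene and Vialard \cite[Lemmas~2.4 and~4.9]{BV25} bound the slope from below by the norm of the field when the subdifferential is nonempty, and they prove that certain lower-dimensional sources are not critical. The convergence theory of Chizat, Colombo, Colombo, and Fern\'andez-Real \cite{CCCFR26} is set among bounded densities. Minimizing movements for a planar Coulomb-type energy were studied by Ambrosio and Serfaty \cite{AS08}. On the real line, the energy is a convex function of the quantile, from which the slope can be read off \cite{BCDP15,DSBHS26}. That convexity is lost for $d\ge2$, and with it the usual route \cite{AGS08} to lower semicontinuity of the slope and to the chain rule.

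The singular part of $E$ is the codimension-one Riesz transform of $\rho$, whose relation to rectifiability is the subject of a deep theory \cite{Vol03,NToV14,DT24}. The closest results are those of Tolsa \cite{Tol25}. His Theorem~1.1, which builds on \cite{DT24}, controls the maximal density function of a measure by its Riesz transform and its upper density. His Lemma~3.1 gives absolutely continuous approximations whose Riesz transforms are controlled by the same two quantities. Both hold up to multiplicative constants. In the plane, a squared-density term also appears in the identity of Tolsa and Verdera \cite{TV06} between the Cauchy transform and Menger curvature. To our knowledge, this theory has not been connected to the Wasserstein slope, and the exact relaxation of $\dissip$ has not been determined.

\subsection{Our contributions}

The results fall into three groups.
\begin{enumerate}
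\item \textbf{Domain and value of the slope.} We give a necessary and sufficient condition for finiteness, and an exact formula, with no a priori assumption on the source.
\item \textbf{Relaxation and gradient flows.} We prove that the slope is lower semicontinuous, establish a chain rule, and identify which weak solutions of \eqref{eq:PDE} are metric gradient flows.
\item \textbf{Limits of the integral dissipation.} We show that $|\partial F|^2=\dissip$ on $L^{3d/(d+2)}$, whereas this identity and the integral PL inequality both fail for general finite-energy densities.
\end{enumerate}

Let $\M E(x):=\sup_{r>0}\fint_{B_r(x)}|E|\,dy$. Unlike $E$, this function has an unambiguous value in $[0,\infty]$ at every point.

\begin{thm}[Sources of finite slope]\label{thm:domain}
A source $\rho\in\Pc(\T^d)$ has finite slope if and only if $\M E\in L^2(\rho)$. In that case, with $C$ depending only on $d$ and $\|\mu\|_{L^\infty}$,
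\begin{align}
\|\M E\|_{L^2(\rho)}&\le C\bigl(1+|\partial F|(\rho)\bigr),\label{eq:max-slope}\\
F(\rho)-F(\eta)&\le C\bigl(1+\|\M E\|_{L^2(\rho)}\bigr)W_2(\rho,\eta)\qquad\text{for all }\eta\in\Pc(\T^d).\label{eq:global}
\end{align}
\end{thm}

We next describe these sources and compute their slope. Write $\omega_m$ for the volume of the unit ball of $\R^m$.

\begin{thm}[The slope formula]\label{thm:formula}
Suppose that $|\partial F|(\rho)<\infty$.
\begin{enumerate}
\item[(i)] The limits
\[
\Theta(x):=\lim_{r\downarrow0}\frac{\rho(B_r(x))}{\omega_nr^n},\qquad
E^*(x):=\lim_{r\downarrow0}\fint_{B_r(x)}E\,dy
\]
exist and are finite $\rho$-a.e. There is a countably $n$-rectifiable set $\Sigma$ such that $\rho|_\Sigma=\Theta\,\Hc^n|_\Sigma$, with $\Theta>0$ on $\Sigma$ and $\Theta=0$ $\rho$-a.e.\ off $\Sigma$.
\item[(ii)] Let $\nu$ be a unit normal to $\Sigma$, arbitrary off $\Sigma$. For $\rho$-a.e.\ $x$, as $r\downarrow0$,
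\begin{equation}\label{eq:blowup}
E(x+rz)\longrightarrow E^*(x)+\tfrac12\Theta(x)\sgn(z\cdot\nu(x))\,\nu(x)\qquad\text{in }L^2_{\mathrm{loc}}(\R^d;dz).
\end{equation}
\item[(iii)] One has
\begin{equation}\label{eq:formula}
|\partial F|^2(\rho)=\int_{\T^d}|E^*|^2\,d\rho+\frac1{12}\int_\Sigma\Theta^3\,d\Hc^{n}.
\end{equation}
\end{enumerate}
\end{thm}

\begin{remark}[The constant $1/12$]
The traces of the field on $\Sigma$ are $E^\pm:=E^*\pm\frac12\Theta\nu$. A velocity drawn uniformly from the segment $[E^-,E^+]$ has second moment $|E^*|^2+\Theta^2/12$. Thus \eqref{eq:formula} is the cost of opening the sheet into a rarefaction fan. For \eqref{eq:plane}, we have $E^*=0$ and $\Theta=1$ on the hyperplane, so $|\partial F|^2=1/12$.
\end{remark}

We use one result on the Cauchy problem. By \cite[Theorem~1.2 and Section~2.1]{CR26}, each $\rho_0$ of finite energy is the initial datum of a narrowly continuous weak solution of \eqref{eq:PDE} such that, for every $t>0$, the density $\rho_t$ is bounded and
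\begin{equation}\label{eq:flow}
\frac1tW_2^2(\rho_0,\rho_t)\le\int_0^t\dissip(\rho_s\mid\mu)\,ds\le F(\rho_0)-F(\rho_t).
\end{equation}
We call such a solution \emph{regularizing}.

\begin{thm}[Relaxation]\label{thm:relax}
For every $\rho\in\Pc(\T^d)$,
\begin{equation}\label{eq:relax}
|\partial F|^2(\rho)=\overline\dissip(\rho):=\inf\Bigl\{\liminf_{j\to\infty}\dissip(\rho_j\mid\mu):\ \rho_j\in\Pc\cap L^\infty,\ \rho_j\to\rho\text{ narrowly}\Bigr\}.
\end{equation}
In particular, $|\partial F|$ is narrowly lower semicontinuous. Every regularizing solution satisfies
\begin{equation}\label{eq:initial}
\lim_{t\downarrow0}\frac{F(\rho_0)-F(\rho_t)}{t}=|\partial F|^2(\rho_0)\in[0,\infty].
\end{equation}
\end{thm}

A curve $\rho\in AC^2([0,T];W_2)$ with $F(\rho_0)<\infty$ and metric speed $|\rho'|$ is a \emph{curve of maximal slope} if
\begin{equation}\label{eq:EDI}
F(\rho_t)+\frac12\int_0^t\bigl(|\rho'|^2(s)+|\partial F|^2(\rho_s)\bigr)\,ds\le F(\rho_0)\qquad(0\le t\le T).
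\end{equation}

\begin{thm}[Gradient flows]\label{thm:flows}
The slope is a strong upper gradient for $F$. A narrowly continuous curve with $F(\rho_0)<\infty$ is a curve of maximal slope if and only if
\begin{enumerate}
\item[(a)] $\int_0^T\|\M E_t\|_{L^2(\rho_t)}^2\,dt<\infty$;
\item[(b)] $\partial_t\rho+\dv(\rho E^*)=0$ in distributions;
\item[(c)] for a.e.\ $t$, the measure $\rho_t$ charges no $C^1$ hypersurface.
\end{enumerate}
Regularizing solutions are curves of maximal slope. So is every limit of the JKO scheme (generalized minimizing movement) from a finite-energy datum.
\end{thm}

Condition (c) is a selection rule. The constant curve \eqref{eq:plane} satisfies (a), (b), and $\frac d{dt}F=-\int|E^*|^2d\rho$, but it is not a curve of maximal slope.

\begin{cor}[Densities and supports]\label{cor:consequences}
\leavevmode
\begin{enumerate}
\item[(i)] If $h\in C^1$, or if $\rho\in L^{3d/(d+2)}(\T^d)$, then $|\partial F|^2(\rho)=\dissip(\rho\mid\mu)<\infty$.
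\item[(ii)] A compact subset of a ball of radius $1/8$ supports a source of finite slope if and only if it is not removable for Lipschitz harmonic functions.
\end{enumerate}
\end{cor}

Part (i) extends the integral PL inequality of \cite[Corollary~1.4]{CR26} from $p>d$ to $p\ge3d/(d+2)$, and so to $L^3$ in every dimension. Our last result shows that absolute continuity and finite energy are not enough.

\begin{prop}[Small dissipation and infinite slope]\label{prop:counter}
Let $\mu\equiv1$. There is $c>0$ such that, for all small $\ep>0$, some probability density $\rho\in L^1(\T^d)$ satisfies
\[
c\le F(\rho)<\infty,\qquad |E|\le\ep\quad\rho\text{-a.e.},\qquad|\partial F|(\rho)=\infty.
\]
\end{prop}

\subsection{Organization of the paper}

Section~\ref{sec:max} bounds $\M E$ by the dissipation for bounded densities. Section~\ref{sec:structure} deduces the fine structure of the source, taking rectifiability from the theory of the Riesz transform. Section~\ref{sec:formula} contains the two sharp inequalities behind \eqref{eq:formula} and completes the proofs of Theorems~\ref{thm:domain}, \ref{thm:formula}, and \ref{thm:relax}. Section~\ref{sec:flows} treats gradient flows, Section~\ref{sec:counter} gives the counterexample, and Section~\ref{sec:open} lists questions that remain.

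\section{Maximal estimates for the Coulomb field}\label{sec:max}

The target plays no role in this section, and constants depend only on $d$. Set $k:=-\nabla\g$ and $G:=k\ast\rho$. Then $E=G-k\ast\mu$, and $k\ast\mu$ is continuous. The kernel $k$ is odd, satisfies $|k(z)|+|z||\nabla k(z)|\le C|z|^{-n}$, and differs from $k_0(z):=z/(d\omega_d|z|^d)$ by a smooth function on $\overline B_{1/2}$. On the torus, $|x-y|$ denotes the flat distance. We fix a radial $\zeta\in C_c^\infty(B_2)$ with $\indic_{B_1}\le\zeta\le1$, and put $\zeta_{x,r}:=\zeta((\cdot-x)/r)$ for $r\le1/4$.

\subsection{Truncations and the weak field}

Define
\begin{gather*}
\N_R(x):=\sup_{0<r\le R}\frac{\rho(B_r(x))}{r^n},\qquad \N:=\sup_R\N_R,\qquad
\M_\rho f(x):=\sup_{r>0}\fint_{B_r(x)}|f|\,d\rho,\\
G^r(x):=\int_{|x-y|\ge r}k(x-y)\,d\rho(y),\qquad
\tail(x,r):=\int\frac{r\,d\rho(y)}{(r+|x-y|)^d}.
\end{gather*}
By the Besicovitch covering theorem, $\M_\rho$ has norm at most $C$ on $L^2(\rho)$. Summing over dyadic annuli gives $\tail(x,r)\le C\N(x)$, and $\tail(x,r)\to0$ wherever $r^{-n}\rho(B_r(x))\to0$. It also gives
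\begin{equation}\label{eq:dyadic}
\int_{B_\ep(x)}|x-y|^{\alpha-n}\,d\rho(y)\le C\ep^\alpha\,\N_\ep(x),\qquad\alpha\in\{\tfrac12,1\}.
\end{equation}
We have
\begin{equation}\label{eq:basic}
\N\le C(1+\M G),\qquad \fint_{B_r(x)}|G-G^r(x)|\,dy\le C\,\tail(x,r)\quad(r\le\tfrac14).
\end{equation}
For the first bound, test $\dv G=\rho-1$ against $\zeta_{x,r}$. For the second, use $\fint_{B_r(x)}|k(y-z)|\,dy\le Cr^{-n}$ for charges $z\in B_{2r}(x)$, and the bound on $\nabla k$ for the others.

The function $\N$ also controls short-range interactions:
\begin{equation}\label{eq:near-L2}
\int_{B_s(x)}\Bigl(\int_{B_\ep(y)}|k(y-z)|\,d\rho(z)\Bigr)^2dy\le C\ep\int_{B_{s+\ep}(x)}\N\,d\rho.
\end{equation}
Indeed, expand the square. The integral of $|y-z|^{-n}|y-z'|^{-n}$ over $B_\ep(z)\cap B_\ep(z')$ is at most $C\ep^{1/2}|z-z'|^{1/2-n}\indic_{|z-z'|<2\ep}$, and \eqref{eq:dyadic} applies.

If $\N\in L^1(\rho)$ and $\varphi$ is Lipschitz, put
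\[
\Bc_\rho(\varphi):=\frac12\iint(\varphi(y)-\varphi(z))\,k(y-z)\,d\rho(y)\,d\rho(z).
\]
This converges absolutely, since by symmetry and \eqref{eq:dyadic},
\begin{equation}\label{eq:near-B}
\iint_{|y-z|<\ep}|\varphi(y)-\varphi(z)|\,|k(y-z)|\,d\rho\,d\rho\le C\ep\Lip(\varphi)\int_{\{\varphi\ne0\}}\N_\ep\,d\rho.
\end{equation}
Suppose now that
\begin{equation}\label{eq:hyp}
\N\in L^2(\rho),\qquad\sup_{r>0}\|G^r\|_{L^2(\rho)}<\infty.
\end{equation}
By \eqref{eq:basic}, this holds whenever $\M G\in L^2(\rho)$. Since $k$ is odd, $\int\varphi\,G^r\,d\rho\to\Bc_\rho(\varphi)$ as $r\downarrow0$. Hence $G^r$ converges weakly in $L^2(\rho)$ to a \emph{weak field} $\Gc$, with
\begin{equation}\label{eq:weak-field}
\Bc_\rho(\varphi)=\int\varphi\,\Gc\,d\rho.
\end{equation}
For a bounded density, $\Gc=G$.

The next lemma uses the doubling-ball argument for Cotlar's inequality from \cite{NTrV98}. Its last assertion is a variant of a theorem of Mattila and Verdera \cite{MV09}.

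\begin{lemma}\label{lem:cotlar}
Under \eqref{eq:hyp}, one has $\M G\le C\bigl(1+\M_\rho(|\Gc|+\N)\bigr)$ $\rho$-a.e. Moreover, $G^r(x)\to\Gc(x)$ at $\rho$-a.e.\ $x$ for which $r^{-n}\rho(B_r(x))\to0$.
\end{lemma}

\begin{proof}
Let $r\le1/4$. In $\Bc_\rho(\zeta_{x,r})$, estimate the pairs with both points in $B_{4r}(x)$ by \eqref{eq:near-B} with $\ep=6r$. The other pairs contribute $\int\zeta_{x,r}(y)\int_{B_{4r}(x)^c}k(y-z)\,d\rho(z)\,d\rho(y)$, where the inner integral is $G^r(x)+O(\tail(x,r))$. Call $r$ doubling if $\rho(B_{2r}(x))\le2^{d+1}\rho(B_r(x))$. For $x\in\supp\rho$ and doubling $r$, we obtain
\begin{equation}\label{eq:doubling}
\Bigl|G^r(x)-\frac{\int\zeta_{x,r}\Gc\,d\rho}{\int\zeta_{x,r}\,d\rho}\Bigr|\le C\fint_{B_{2r}(x)}\N_{6r}\,d\rho+C\,\tail(x,r).
\end{equation}

For $\rho$-a.e.\ $x$, we have $\liminf_{r\downarrow0} r^{-d}\rho(B_r(x))>0$. So for any $r$ there is a least $j\ge0$ such that $r':=2^{-j}r$ is doubling. For $i<j$, we have $\rho(B_{2^{-i}r}(x))\le2^{-(d+1)i}\rho(B_{2r}(x))$, and therefore
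\[
|G^r(x)-G^{r'}(x)|\le C\sum_{i<j}(2^{-i}r)^{-n}\rho(B_{2^{-i}r}(x))\le C\,\tail(x,r).
\]
Together with \eqref{eq:doubling} at $r'$, \eqref{eq:basic}, and $\N\le\M_\rho\N$, this proves the first claim; averages over radii above $1/4$ are at most $C\|k\|_{L^1}$.

For the second claim, let $x$ also be a $\rho$-Lebesgue point of $\Gc$ and of each $\N_{1/i}$, $i\ge1$. The same inequalities give $\limsup_{r\downarrow0}|G^r(x)-\Gc(x)|\le C\N_{1/i}(x)$, which tends to zero as $i\to\infty$.
\end{proof}

\subsection{The maximal inequality for bounded densities}

The mean field vanishes on a charged hyperplane. The following lemma says that a bounded density cannot avoid its own field in this way.

We use standard facts on the obstacle problem \cite[Chapters~II and~IV]{KS80}. Let $f\in L^\infty(B_2)$, and let $v$ minimize $\int(\frac12|\nabla v|^2+fv)$ among nonnegative functions with a given nonnegative $H^1$ boundary datum. Then $v\in W^{2,p}_{\mathrm{loc}}$ for all $p<\infty$, and
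\begin{equation}\label{eq:obstacle}
\Delta v=f\indic_{\{v>0\}},\qquad f\ge0\ \text{a.e.\ on }\{v=0\},\qquad\nabla v=0\ \text{on }\{v=0\}.
\end{equation}
For zero boundary datum, $v\in W^{2,p}(B_2)$, and $f\mapsto v$ is nonincreasing and continuous from $L^\infty$ to $C^1(\overline B_2)$.

\begin{lemma}\label{lem:local}
Let $U\in W^{2,p}(B_2)$ for all $p<\infty$, with $0\le\rho:=-\Delta U\in L^\infty$. Then
\[
\Bigl(\int_{B_1}\rho\Bigr)^3\le C\int_{B_2}|\nabla U|\int_{B_2}|\nabla U|\,\rho.
\]
\end{lemma}

The proof removes $\rho$ in thin layers by a family of obstacle problems, in the spirit of the decomposition into equilibrium measures in \cite{BR99}. Subharmonicity of the field strength away from the charge is also central to \cite{ENV14}.

\begin{proof}
Denote the three integrals by $m$, $I$, and $J$. Testing against $\zeta$ gives $m\le CI$. Assume $m>0$. Then $J>0$, because $\Delta U=0$ a.e.\ on $\{\nabla U=0\}$. Put $s_*:=m/(2|B_2|)$.

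\step{Step 1: choice of a layer.}
For $0\le s\le s_*$, let $v_s$ solve the obstacle problem with $f=\rho-s$ and zero boundary datum. The sets $\Omega_s:=\{v_s>0\}$ increase with $s$, and $v_0=0$. By \eqref{eq:obstacle},
\[
\sigma_s:=\Delta v_s+s=\rho\,\indic_{\Omega_s}+s\,\indic_{B_2\setminus\Omega_s}
\]
is nondecreasing in $s$ and satisfies $0\le\sigma_s\le\rho$. The outer normal derivative of $v_s$ is nonpositive, so $\int\sigma_s\le s|B_2|\le m/2$. Also $\int|\nabla v_s|^2\le s\int v_s$, so $\|\nabla v_s\|_{L^2}\le Cs\le CI$.

For an integer $L$, set $s_j:=js_*/L$ and $\theta_j:=\frac L{s_*}(\sigma_{s_j}-\sigma_{s_{j-1}})\ge0$. The function $\theta_j$ vanishes on $\Omega_{s_{j-1}}$. Off that set $\nabla v_{s_{j-1}}=0$, so $|\nabla v_{s_j}|=o(1)$ there, uniformly in $j$, as $L\to\infty$. Since $\frac1L\sum_j\theta_j=\sigma_{s_*}/s_*\le\rho/s_*$, we can choose $L$ and $j$ so that
\[
s:=s_j,\qquad \theta:=\theta_j,\qquad H:=U+v_s,\qquad P:=|\nabla H|
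\]
satisfy $\int P\theta\le2J/s_*$ and $\int P\le CI$. The function $w:=\frac L{s_*}(v_{s_j}-v_{s_{j-1}})$ is nonnegative, vanishes off $\Omega_s$, and solves $\Delta w=\theta-1$.

\step{Step 2: the field is small where $w$ is small.}
In $\Omega_s$ we have $\Delta H=-s$, so $\nabla H$ is harmonic and $P$ is subharmonic there. For $\delta\in(0,1]$, let $\Phi(0)=0$ and $\Phi'(t)=(1-t/\delta)_+$, and put $\varphi:=\zeta^2\Phi(w)$. For $t>0$, the function $(\varphi-t)_+$ has compact support in $\Omega_s$. Testing with it and letting $t\downarrow0$ gives $\int P\Delta\varphi=-\int\nabla P\cdot\nabla\varphi\ge0$. Here
\[
\Delta\varphi=\zeta^2\Phi'(w)(\theta-1)-\delta^{-1}\zeta^2|\nabla w|^2\indic_{\{w<\delta\}}+4\zeta\Phi'(w)\nabla\zeta\cdot\nabla w+\Phi(w)\Delta(\zeta^2).
\]
Since $\Phi\le\delta$, Young's inequality yields
\begin{equation}\label{eq:caccioppoli}
\int P\zeta^2\Phi'(w)+\frac1{2\delta}\int_{\{w<\delta\}}P\zeta^2|\nabla w|^2\le C\Bigl(\frac Jm+\delta I\Bigr).
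\end{equation}

\step{Step 3: Gauss's law.}
We have $-\Delta H\ge\rho-\sigma_s\ge0$. The function $\rho-\sigma_s$ vanishes where $w>0$ and has mass at least $m/2$ in $B_1$. By Cauchy--Schwarz and \eqref{eq:caccioppoli},
\begin{align*}
\frac m2\le\int\nabla H\cdot\nabla\bigl(\zeta^3\Phi'(w)^2\bigr)
&\le C\int P\zeta^2\Phi'(w)+\frac2\delta\int_{\{w<\delta\}}P\zeta^2\Phi'(w)|\nabla w|\\
&\le\frac C{\sqrt\delta}\Bigl(\frac Jm+\delta I\Bigr).
\end{align*}
Choose $\sqrt\delta=cm/I$ with $c=c(d)$ small. Then $\delta\le1$, the last term is absorbed, and $m^3\le CIJ$.
\end{proof}

The bound on $\N$ in the next proposition also follows from \cite[Theorem~1.1]{Tol25}. Lemma~\ref{lem:local} gives a short proof that does not depend on \cite{DT24}.

\begin{prop}\label{prop:max}
Every $\rho\in\Pc(\T^d)\cap L^\infty$ satisfies $\|\N\|_{L^2(\rho)}+\|\M G\|_{L^2(\rho)}\le C(1+\|G\|_{L^2(\rho)})$.
\end{prop}

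\begin{proof}
For $x\in\supp\rho$, choose $r$ with $r^{-n}\rho(B_r(x))\ge\N(x)/2$. If $r\ge1/4$, then $\N(x)\le C$. Otherwise apply Lemma~\ref{lem:local} to
\begin{equation}\label{eq:rescaled-U}
U(z):=r^{-1}(\g\ast\rho)(x+rz)-\frac{r|z|^2}{2d},\qquad\text{for which}\quad-\Delta U(z)=r\rho(x+rz).
\end{equation}
This gives $\N^3\le C(1+\M G)\,\N\,(1+\M_\rho G)$ at $x$. In both cases,
\[
\N^2\le C(1+\M G)(1+\M_\rho G).
\]
Put $X:=\|\N\|_{L^2(\rho)}<\infty$ and $Y:=1+\|G\|_{L^2(\rho)}$. Lemma~\ref{lem:cotlar} gives $\|\M G\|_{L^2(\rho)}\le C(X+Y)$. Hence $X^2\le C(X+Y)Y$, and so $X\le CY$.
\end{proof}

\section{Fine structure of the source}\label{sec:structure}

Call a finite measure $\sigma$ on $\R^d$ \emph{Riesz-bounded} if $\sup_{x,r}r^{-n}\sigma(B_r(x))<\infty$ and the operators $f\mapsto\int_{|\cdot-y|\ge r}k_0(\cdot-y)f(y)\,d\sigma(y)$ are bounded on $L^2(\sigma)$ uniformly in $r>0$. We rely on three known results.

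\begin{thm}\label{thm:cited}
\leavevmode
\begin{enumerate}
\item[(a)] \textup{(Nazarov--Treil--Volberg; see \cite[Theorem~8.13]{Tol14} and \cite{AHM16}.)} Let $\sigma$ be finite with compact support, and let $A$ be a Borel set with $\sigma(A)>0$. Suppose that $\sup_rr^{-n}\sigma(B_r(x))$ and $\sup_r|\int_{|x-y|\ge r}k_0(x-y)\,d\sigma(y)|$ are finite for $x\in A$. Then $\sigma|_{A_0}$ is Riesz-bounded for some Borel set $A_0\subset A$ with $\sigma(A_0)>0$.
\item[(b)] \textup{(Nazarov--Tolsa--Volberg \cite{NToV14}.)} If $\Hc^n(A)<\infty$ and $\Hc^n|_A$ is Riesz-bounded, then $A$ is countably $n$-rectifiable.
\item[(c)] \textup{(Tolsa \cite{Tol03}, Volberg \cite{Vol03}.)} A compact set is not removable for Lipschitz harmonic functions if and only if it supports a nonzero Riesz-bounded measure.
\end{enumerate}
\end{thm}

\begin{prop}\label{prop:structure}
If $\M E\in L^2(\rho)$, then parts \textup{(i)} and \textup{(ii)} of Theorem~\ref{thm:formula} hold, and $E^*=\Gc-k\ast\mu$ $\rho$-a.e.
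\end{prop}

\begin{proof}
By \eqref{eq:basic}, both $\N$ and $\sup_r|G^r|$ belong to $L^2(\rho)$.

\step{Step 1: rectifiability.}
Let $\Sigma_j$ be the set where $\limsup_{r\downarrow0}r^{-n}\rho(B_r(x))\in[1/j,j]$, and let $\Sigma:=\bigcup_j\Sigma_j$. The measures $\rho$ and $\Hc^n$ are comparable on $\Sigma_j$ \cite[Theorem~6.9]{Mat95}. Suppose that $A\subset\Sigma_j\cap B_{1/8}(x_0)$ is purely unrectifiable with $\rho(A)>0$. Apply Theorem~\ref{thm:cited}(a) to $\rho|_{B_{1/4}(x_0)}$. By comparability, $\Hc^n|_{A_0}$ is nonzero and Riesz-bounded, which contradicts (b). Thus $\Sigma$ is countably $n$-rectifiable.

Let $\rho_{x,r}$ be the image of $r^{-n}\rho$ under $y\mapsto(y-x)/r$. A rectifiable measure has an approximate tangent plane almost everywhere \cite[Theorem~2.83]{AFP00}, and $\rho$-a.e.\ point of $\Sigma$ is a $\rho$-density point of $\Sigma$. Hence $\rho|_\Sigma=\Theta\Hc^n|_\Sigma$, and for $\rho$-a.e.\ $x$,
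\begin{equation}\label{eq:tangent}
\rho_{x,r}\longrightarrow\lambda_x:=\Theta(x)\,\Hc^n|_{\nu(x)^\perp}\qquad\text{vaguely},
\end{equation}
with $\Theta(x)=0$ off $\Sigma$. We discard from $\Sigma$ the null set where this fails.

\step{Step 2: blow-up of the field.}
Fix a $\rho$-Lebesgue point $x$ of $\Gc$ at which \eqref{eq:tangent} holds and $\N(x)+\M_\rho\N(x)<\infty$. For every $R$,
\begin{equation}\label{eq:uniform-N}
r^{-n}\int_{B_{Rr}(x)}\N\,d\rho\le R^n\,\N(x)\,\M_\rho\N(x).
\end{equation}
The kernels $k_r(z):=r^nk(rz)$ converge to $k_0$ locally uniformly off the origin. For fixed $R\ge4$, the symmetry of $\lambda_x$ gives $G^r(x)-G^{Rr}(x)\to0$. Therefore, for $|z|\le R/2$,
\[
G(x+rz)-G^r(x)=\int_{B_R}k_r(z-y)\,d\rho_{x,r}(y)+O\bigl(|z|\N(x)/R\bigr)+o(1).
\]
By \eqref{eq:near-L2} and \eqref{eq:uniform-N}, the region $|z-y|<\ep$ contributes $O(\sqrt\ep)$ in $L^2(B_R)$, uniformly in $r$. So the integral converges in $L^2(B_R)$ to $k_0\ast(\lambda_x|_{B_R})$. Letting $R\to\infty$ produces the field of a uniformly charged hyperplane:
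\begin{equation}\label{eq:blowup-G}
G(x+rz)-G^r(x)\longrightarrow\tfrac12\Theta(x)\sgn(z\cdot\nu)\,\nu\qquad\text{in }L^2_{\mathrm{loc}}.
\end{equation}

\step{Step 3: the mean field.}
It remains to prove $G^r(x)\to\Gc(x)$. Off $\Sigma$, this is Lemma~\ref{lem:cotlar}. For $x\in\Sigma$, splitting at radius $Rr$ as above gives
\begin{multline*}
r^{-n}\int\zeta_{x,r}\bigl(\Gc-G^r(x)\bigr)\,d\rho\\
=\frac12\iint_{B_R\times B_R}(\zeta(y)-\zeta(z))\,k_r(y-z)\,d\rho_{x,r}\,d\rho_{x,r}+O\bigl(\N(x)^2/R\bigr)+o(1).
\end{multline*}
By \eqref{eq:near-B} and \eqref{eq:uniform-N}, the double integral converges to the corresponding integral for $k_0$ and $\lambda_x$. That integral vanishes, because its integrand is odd under $(y,z)\mapsto(-y,-z)$. So the left side tends to zero. Since $r^{-n}\int\zeta_{x,r}\,d\rho$ has a positive limit, $G^r(x)\to\Gc(x)$. Subtracting the continuous field $k\ast\mu$ in \eqref{eq:blowup-G} gives \eqref{eq:blowup} with $E^*=\Gc-k\ast\mu$. Averaging over $B_1$ shows that $E^*$ is the limit in (i).
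\end{proof}

\section{The slope formula}\label{sec:formula}

When $\M E\in L^2(\rho)$, we may now define
\[
\Sc(\rho):=\int\Bigl(|E^*|^2+\frac{\Theta^2}{12}\Bigr)\,d\rho,
\]
which is the right side of \eqref{eq:formula}. We prove the cycle of inequalities $|\partial F|^2\le\Sc\le\overline\dissip\le|\partial F|^2$. The first comes from a boundary-layer test function, the second from an obstacle problem, and the third from the flow. Constants may now depend on $\|\mu\|_{L^\infty}$.

\subsection{An upper bound for the slope}

We regard $h$ as a periodic function on $\R^d$, defined at every point by the convolution integral. Since $\Delta h\le\|\mu\|_{L^\infty}$, it is superharmonic up to a quadratic polynomial. Thus
\begin{equation}\label{eq:super}
h(y)=\lim_{s\downarrow0}\fint_{B_s(y)}h,\qquad h(y)\ge\fint_{B_s(y)}h-Cs^2.
\end{equation}
This turns averaged information on $E$ into one-sided pointwise information on $h$.

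\begin{lemma}\label{lem:one-sided}
Let $\M E(x)<\infty$ and $h_\tau(z):=(h(x)-h(x+\tau z))/\tau$ for $\tau>0$. Then
\begin{equation}\label{eq:one-sided}
h_\tau(z)\le C(1+\M E(x))\,|z|.
\end{equation}
If \eqref{eq:blowup} holds at $x$ and $\ell_x(z):=E^*(x)\cdot z+\frac12\Theta(x)|z\cdot\nu(x)|$, then $(h_\tau-\ell_x)_+\to0$ locally uniformly as $\tau\downarrow0$.
\end{lemma}

\begin{proof}
The derivative of $r\mapsto\fint_{B_r(x)}h$ is bounded by $C\M E(x)$. So $h(x)$ is finite, and Poincar\'e's inequality gives
\begin{equation}\label{eq:poincare}
\fint_{B_r(x)}|h-h(x)|\le Cr\,\M E(x).
\end{equation}
Apply \eqref{eq:super} with $s=|x-y|$, and \eqref{eq:poincare} with $r=2s$. By periodicity we may assume $s\le\sqrt d$, and \eqref{eq:one-sided} follows.

By \eqref{eq:blowup}, $\nabla h_\tau\to\nabla\ell_x$ in $L^2_{\mathrm{loc}}$. By \eqref{eq:poincare}, $\fint_{B_s}|h_\tau|\le Cs\,\M E(x)$ for all $s$, which fixes the additive constant. Hence $h_\tau\to\ell_x$ in $L^1_{\mathrm{loc}}$. Finally, \eqref{eq:super} gives $h_\tau(z)\le\fint_{B_s(z)}h_\tau+C\tau s^2$. Let $\tau\downarrow0$ and then $s\downarrow0$.
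\end{proof}

\begin{prop}\label{prop:upper}
If $\M E\in L^2(\rho)$, then $F(\rho)<\infty$, \eqref{eq:global} holds, and $|\partial F|^2(\rho)\le\Sc(\rho)$.
\end{prop}

\begin{proof}
Since $h$ has mean zero, \eqref{eq:one-sided} gives $h\le C(1+\M E)$, so $\rho$ has finite energy. For $\eta$ of finite energy and any Lipschitz function $\psi$,
\begin{equation}\label{eq:dual}
F(\rho)-F(\eta)=\int h\,d(\rho-\eta)-\frac12\|\rho-\eta\|_{\dot H^{-1}}^2\le\int(h-\psi)\,d(\rho-\eta)+\frac12\int|\nabla\psi|^2\,dx.
\end{equation}
Taking $\psi=0$ and integrating \eqref{eq:one-sided} against an optimal coupling proves \eqref{eq:global}. So $S:=|\partial F|(\rho)$ is finite, and we may assume $S>0$.

\step{Step 1: reduction to test functions.}
Let $(\psi_\tau)_{0<\tau\le1}$ be uniformly Lipschitz, and put
\[
q_\tau(x):=\sup_{z\in\R^d}\Bigl\{\frac{h(x)-h(x+\tau z)}\tau+\frac{\psi_\tau(x+\tau z)-\psi_\tau(x)}\tau-\frac{|z|^2}2\Bigr\}.
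\]
By \eqref{eq:dual} and an optimal coupling,
\[
\frac{F(\rho)-F(\eta)}\tau-\frac{W_2^2(\rho,\eta)}{2\tau^2}\le\int q_\tau\,d\rho+\frac1{2\tau}\int|\nabla\psi_\tau|^2\,dx.
\]
Let $\eta$ run through a sequence realizing the slope, with $\tau=W_2(\rho,\eta)/S$. We obtain
\begin{equation}\label{eq:reduction}
\frac{S^2}2\le\limsup_{\tau\downarrow0}\Bigl(\int q_\tau\,d\rho+\frac1{2\tau}\int|\nabla\psi_\tau|^2\,dx\Bigr).
\end{equation}
By \eqref{eq:one-sided}, $0\le q_\tau\le C(1+\M E+\Lip\psi_\tau)^2$, and the supremum may be restricted to a ball independent of $\tau$.

\step{Step 2: the one-dimensional profile.}
For $a\le b$, define
\[
\Lambda(t;a,b):=\int_0^t\min\{b,\max\{a,s\}\}\,ds,\qquad\Psi(t;a,b):=\Lambda(t;a,b)-\max\{at,bt\}.
\]
The function $\Psi$ is locally Lipschitz in all its variables, vanishes if $t=0$ or $a=b$, and has $\partial_t\Psi=0$ for $|t|>\max\{|a|,|b|\}$. Put $e(a,b):=\int_\R|\partial_t\Psi|^2\,dt$. For $a<b$,
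\begin{equation}\label{eq:profile}
2\sup_t\Bigl\{\Lambda(t;a,b)-\frac{t^2}2\Bigr\}+\frac{e(a,b)}{b-a}=\Bigl(\frac{a+b}2\Bigr)^2+\frac{(b-a)^2}{12}.
\end{equation}
Indeed, the supremum is attained on $[a,b]$ and equals $\frac12\dist(0,[a,b])^2$. If $a\le0\le b$, then $e=(b^3-a^3)/3$. If $a>0$, then $e=a(b-a)^2+(b-a)^3/3$. The case $b<0$ is symmetric.

\step{Step 3: attaching the profile to $\Sigma$.}
On $\Sigma$, set $a:=E^-\cdot\nu$ and $b:=E^+\cdot\nu$, so that $b-a=\Theta$. By rectifiability and Lusin's theorem, $\Sigma$ is exhausted in $\rho$-measure by compact sets $A$ with two properties. Each $A$ is a finite disjoint union of compact subsets of $C^1$ hypersurfaces oriented by $\nu$ (whose sign we are free to choose), and $a,b$ are continuous on $A$. Fix such an $A$. Whitney's extension theorem gives $f\in C^1(\T^d)$ with $f=0$ and $\nabla f=\nu$ on $A$. Let $K\subset\{\nabla f\ne0\}$ be a compact neighborhood of $A$. For Lipschitz functions $\alpha\le\beta$ supported in $K$, take
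\[
\psi_\tau(y):=\tau\,\Psi\bigl(f(y)/\tau;\alpha(y),\beta(y)\bigr).
\]
Then $\nabla\psi_\tau=\partial_t\Psi\,\nabla f+O(\tau)$ a.e., so the family is uniformly Lipschitz. Using $f$ as a local coordinate,
\[
\frac1\tau\int|\nabla\psi_\tau|^2\,dx\longrightarrow\int_{K\cap\{f=0\}}e(\alpha,\beta)\,|\nabla f|\,d\Hc^n.
\]
The quotient $(\psi_\tau(x+\tau z)-\psi_\tau(x))/\tau$ converges locally uniformly in $z$. Its limit is $0$ if $f(x)\ne0$, and $\Psi(\nabla f(x)\cdot z;\alpha(x),\beta(x))$ if $f(x)=0$. Lemma~\ref{lem:one-sided}, Fatou's lemma, and \eqref{eq:reduction} give
\[
S^2\le2\int\sup_z\Bigl\{\ell_x(z)+\indic_{\{f=0\}}\Psi(\nabla f\cdot z;\alpha,\beta)-\frac{|z|^2}2\Bigr\}\,d\rho(x)+\int_{K\cap\{f=0\}}e(\alpha,\beta)|\nabla f|\,d\Hc^n.
\]

Now let $(\alpha,\beta)\to(a,b)\indic_A$ pointwise and boundedly, and use dominated convergence. On $A$, let $E^\parallel$ be the tangential part of $E^*$. Then $\ell_x(z)+\Psi(z\cdot\nu;a,b)=E^\parallel\cdot z+\Lambda(z\cdot\nu;a,b)$ and $d\Hc^n=d\rho/(b-a)$. By \eqref{eq:profile},
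\[
S^2\le\int_A\Bigl(|E^*|^2+\frac{\Theta^2}{12}\Bigr)\,d\rho+\int_{\T^d\setminus A}\Bigl(|E^*|+\frac\Theta2\Bigr)^2\,d\rho.
\]
Since $\Theta=0$ off $\Sigma$, letting $\rho(\Sigma\setminus A)\to0$ completes the proof.
\end{proof}

\subsection{A lower bound for the dissipation}

We must show that no way of smoothing a sheet dissipates less than a one-dimensional layer. A similar issue arises for the Aviles--Giga energy, whose jump cost is also cubic and is bounded below by calibrations \cite{JK00}. Here we use an obstacle problem. It selects a prescribed portion of the charge without changing the field on that portion, and the Maxwell stress tensor then determines the total force on it.

\begin{lemma}\label{lem:cell}
Let $|\nu|=1$, $\xi_0\perp\nu$, and $a<c<b$. Write $t=z\cdot\nu$ and $U_0(z):=-\xi_0\cdot z-\max\{at,bt\}$. Let $U$ and $\rho$ be as in Lemma~\ref{lem:local}, and put $\kappa:=\|\nabla(U-U_0)\|_{L^2(B_2)}$. Then
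\[
\int\zeta\,(-\partial_\nu U-c)_+\,\rho\,dz\ge\frac{(b-c)^2}2\int_{\nu^\perp}\zeta\,d\Hc^n-C\kappa\,(b-c+\kappa).
\]
\end{lemma}

\begin{proof}
Let $v_0:=(c-a)\max\{-t,0\}$ and $\mathcal K:=\{v\in v_0+H_0^1(B_2):v\ge0\}$. Let $v\in\mathcal K$ solve the obstacle problem with $f=\rho$. Equivalently,
\[
\int\nabla(U+v)\cdot\nabla(\tilde v-v)\ge0\qquad\text{for all }\tilde v\in\mathcal K.
\]
The pair $(U_0,v_0)$ satisfies the same variational inequality. Indeed, $U_0+v_0=-\xi_0\cdot z-ct-(b-c)t_+$, so $-\Delta(U_0+v_0)$ is a positive measure on $\nu^\perp$, where $v_0=0$. Testing each inequality with the other solution and adding gives $\|\nabla(v-v_0)\|_{L^2}\le\kappa$.

Thus $W:=U+v+\xi_0\cdot z+ct$ satisfies $\|\nabla W+(b-c)\indic_{\{t>0\}}\nu\|_{L^2}\le2\kappa$. By \eqref{eq:obstacle}, $-\Delta W=\rho\,\indic_{\{v=0\}}$, and $-\partial_\nu W=-\partial_\nu U-c$ on $\{v=0\}$. Consequently,
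\[
\int\zeta\,(-\partial_\nu U-c)_+\,\rho\ge\int\zeta\,\partial_\nu W\,\Delta W=\int\Bigl(\frac12|\nabla W|^2\partial_\nu\zeta-\partial_\nu W\,\nabla W\cdot\nabla\zeta\Bigr).
\]
Up to the stated error, the right side is $-\frac12(b-c)^2\int_{\{t>0\}}\partial_\nu\zeta=\frac12(b-c)^2\int_{\nu^\perp}\zeta\,d\Hc^n$.
\end{proof}

\begin{prop}\label{prop:lower}
If $\overline\dissip(\rho)<\infty$, then $\|\M E\|_{L^2(\rho)}^2\le C(1+\overline\dissip(\rho))$ and $\Sc(\rho)\le\overline\dissip(\rho)$.
\end{prop}

\begin{proof}
Let $\rho_j\to\rho$ be bounded densities with $\dissip(\rho_j\mid\mu)\to D<\infty$. We give the index $j$ to their fields and maximal functions.

\step{Step 1: compactness.}
By Proposition~\ref{prop:max}, $\limsup_j\int(\N_j^2+(\M E_j)^2)\,d\rho_j\le C(1+D)$. Since $k\in L^1$, narrow convergence gives $E_j\to E$ in $L^1$. So for each $r$, the continuous functions $x\mapsto\fint_{B_r(x)}|E_j|$ converge uniformly. Taking maxima over finitely many rational radii and using monotone convergence, we find $\int(\M E)^2\,d\rho\le C(1+D)$. In particular, Proposition~\ref{prop:structure} applies to $\rho$.

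The short-range bounds \eqref{eq:near-L2} and \eqref{eq:near-B} are uniform in $j$. It follows that $E_j\to E$ in $L^2(\T^d)$, and that $\Bc_{\rho_j}(\varphi)\to\Bc_\rho(\varphi)$ for Lipschitz $\varphi$.

The measures $(\mathrm{id},E_j)_\#\rho_j$ on $\T^d\times\R^d$ have bounded second moments. Along a subsequence, they converge to some $\rho(dx)\pi_x(d\xi)$ against continuous functions of linear growth, and $\iint|\xi|^2\,d\pi_x\,d\rho\le D$. By \eqref{eq:weak-field} and the convergence of $\Bc_{\rho_j}$,
\begin{equation}\label{eq:barycenter}
\int\xi\,d\pi_x(\xi)=E^*(x)\qquad\text{for }\rho\text{-a.e.\ }x.
\end{equation}
It suffices to prove $\int|\xi|^2\,d\pi_x\ge|E^*|^2+\Theta^2/12$ for $\rho$-a.e.\ $x$. Off $\Sigma$, this is Jensen's inequality.

\step{Step 2: the velocity distribution on the sheet.}
Choose $x\in\Sigma$ satisfying \eqref{eq:blowup}, \eqref{eq:tangent}, and \eqref{eq:barycenter}. We may also assume that $x$ is a $\rho$-Lebesgue point of $y\mapsto\int(\xi\cdot\nu'-c)_+\,d\pi_y$ for every $(\nu',c)$. Indeed, it is enough to require this for a countable dense set of parameters and for $y\mapsto\int|\xi|\,d\pi_y$.

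Let $a=E^-(x)\cdot\nu$, $b=E^+(x)\cdot\nu$, and $\xi_0=E^\parallel(x)$. Apply Lemma~\ref{lem:cell} to the function \eqref{eq:rescaled-U} built from $\rho_j$, with $(k\ast\mu)(x)\cdot z$ added. For this function, $-\nabla U(z)=E_j(x+rz)+o(1)$ as $r\downarrow0$, uniformly in $j$ and $z\in B_2$. By Step~1 and \eqref{eq:blowup}, $\kappa\to0$ when first $j\to\infty$ and then $r\downarrow0$. Hence, for $a<c<b$,
\[
\liminf_{r\downarrow0}\,r^{-n}\int\zeta_{x,r}(y)\int(\xi\cdot\nu(x)-c)_+\,d\pi_y(\xi)\,d\rho(y)\ge\frac{(b-c)^2}2\int_{\nu^\perp}\zeta\,d\Hc^n.
\]
By \eqref{eq:tangent} and the choice of $x$, this says
\begin{equation}\label{eq:convex-order}
\int(\xi\cdot\nu-c)_+\,d\pi_x(\xi)\ge\frac{(b-c)^2}{2(b-a)}.
\end{equation}

Let $X$ have the law of $\xi\cdot\nu$ under $\pi_x$, and let $Y$ be uniform on $[a,b]$. They have the same mean by \eqref{eq:barycenter}. We have $\mathbb E(X-c)_+\ge\mathbb E(Y-c)_+$ for $c\in(a,b)$ by \eqref{eq:convex-order}, and for all other $c$ by Jensen's inequality. Therefore
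\[
\mathbb EX^2-\mathbb EY^2=2\int_\R\bigl(\mathbb E(X-c)_+-\mathbb E(Y-c)_+\bigr)\,dc\ge0.
\]
Since $\mathbb EY^2=(E^*\cdot\nu)^2+\Theta^2/12$, Jensen's inequality for the tangential components finishes the proof.
\end{proof}

\subsection{Conclusion of the proofs}

\begin{proof}[Proof of Theorems~\ref{thm:domain}, \ref{thm:formula}, and \ref{thm:relax}]
Suppose that $S:=|\partial F|(\rho)<\infty$. Let $\rho_t$ be a regularizing solution from $\rho$, and put $\delta(t):=F(\rho)-F(\rho_t)\ge0$. By the definition of the slope and \eqref{eq:flow}, as $t\downarrow0$,
\[
\delta(t)\le(S+o(1))\,W_2(\rho,\rho_t)\le(S+o(1))\sqrt{t\,\delta(t)}.
\]
Using \eqref{eq:flow} again, and the boundedness of $\rho_t$,
\begin{equation}\label{eq:chain}
\overline\dissip(\rho)\le\liminf_{t\downarrow0}\dissip(\rho_t\mid\mu)\le\liminf_{t\downarrow0}\frac{\delta(t)}t\le\limsup_{t\downarrow0}\frac{\delta(t)}t\le S^2.
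\end{equation}
So finite slope implies $\overline\dissip(\rho)<\infty$. This implies $\M E\in L^2(\rho)$ by Proposition~\ref{prop:lower}, which implies finite slope by Proposition~\ref{prop:upper}. When these equivalent conditions hold, $S^2\le\Sc(\rho)\le\overline\dissip(\rho)\le S^2$. This proves \eqref{eq:formula} and \eqref{eq:relax}. Propositions~\ref{prop:structure}, \ref{prop:upper}, and \ref{prop:lower} give the rest of Theorems~\ref{thm:domain} and~\ref{thm:formula}.

The functional $\overline\dissip$ is lower semicontinuous by a diagonal argument. Finally, \eqref{eq:chain} also holds when $F(\rho)<\infty$ and $S=\infty$, so it gives \eqref{eq:initial} in all cases.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:consequences}]
If $h\in C^1$, then $\M E$ is bounded, $E^*=E$, and \eqref{eq:blowup} forces $\Theta=0$. If $\rho\in L^{3d/(d+2)}$, then $E$ and $\M E$ lie in $L^{3d/(d-1)}$ by the Hardy--Littlewood--Sobolev and maximal inequalities. H\"older's inequality gives $\M E\in L^2(\rho)$. Moreover, $\rho(\Sigma)=0$ and $E^*=E$ almost everywhere. In both cases, (i) follows from \eqref{eq:formula}.

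For (ii), a source of finite slope supported in the set has a nonzero Riesz-bounded restriction, by \eqref{eq:basic} and Theorem~\ref{thm:cited}(a). Conversely, a Riesz-bounded probability measure on the set satisfies \eqref{eq:hyp}, so it has finite slope by Lemma~\ref{lem:cotlar} and Theorem~\ref{thm:domain}. Now apply Theorem~\ref{thm:cited}(c).
\end{proof}

\section{The chain rule and gradient flows}\label{sec:flows}

In this section, the global bound \eqref{eq:global} takes the place of displacement convexity. We recall the following from \cite[Theorem~8.3.1 and Propositions~8.4.5--8.4.6]{AGS08}, in its version on the torus. Let $\mathrm{Tan}_\rho$ be the closure of smooth gradients in $L^2(\rho)$. A narrowly continuous curve is in $AC^2$ exactly when it solves a continuity equation with square integrable velocity. It then has a unique such velocity with $v_t\in\mathrm{Tan}_{\rho_t}$, and for a.e.\ $t$,
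\begin{equation}\label{eq:tangent-velocity}
\|v_t\|_{L^2(\rho_t)}=|\rho'|(t),\qquad W_2\bigl(\rho_{t+\tau},(\mathrm{id}+\tau v_t)_\#\rho_t\bigr)=o(\tau).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:flows}]
\leavevmode

\step{Step 1: upper gradient.}
Let $\mathfrak l(\rho):=\sup_{\eta\ne\rho}(F(\rho)-F(\eta))_+/W_2(\rho,\eta)$ be the global slope. Since $F$ is lower semicontinuous, $\mathfrak l$ is a strong upper gradient \cite[Theorem~1.2.5]{AGS08}. That is, $|F(\rho_t)-F(\rho_s)|\le\int_s^t\mathfrak l(\rho)|\rho'|$ along absolutely continuous curves. Theorem~\ref{thm:domain} gives $\mathfrak l\le C(1+|\partial F|)$. So $F(\rho_t)$ is absolutely continuous whenever $|\partial F|(\rho)|\rho'|$ is integrable. At a point of differentiability, taking the one-sided quotient in the direction of decrease gives $|\frac d{dt}F(\rho_t)|\le|\partial F|(\rho_t)|\rho'|(t)$. Thus $|\partial F|$ is a strong upper gradient.

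\step{Step 2: chain rule.}
Let $\rho\in AC^2$ satisfy (a). We claim that
\begin{equation}\label{eq:chain-rule}
\frac d{dt}F(\rho_t)=-\int E_t^*\cdot v_t\,d\rho_t\qquad\text{for a.e.\ }t.
\end{equation}
For a.e.\ $t$, the derivative exists, \eqref{eq:tangent-velocity} holds, and $t$ is both an element and a density point of $Z:=\{s:\mathfrak l(\rho_s)\le L\}$ for some integer $L$. Fix such a $t$ and a smooth vector field $\xi$, and put $\eta_\tau:=(\mathrm{id}+\tau\xi)_\#\rho_t$. By \eqref{eq:dyadic}, $|x-y|^{1-n}$ is integrable against $\rho_t\otimes\rho_t$, so we may differentiate the energy under the integral sign. Using \eqref{eq:weak-field} and Proposition~\ref{prop:structure}, we get
\[
F(\eta_\tau)=F(\rho_t)-\tau\int E_t^*\cdot\xi\,d\rho_t+o(\tau).
\]
For $t+\tau\in Z$, we also have
\[
F(\rho_{t+\tau})\le F(\eta_\tau)+L\,W_2(\rho_{t+\tau},\eta_\tau)\le F(\eta_\tau)+L|\tau|\,\|v_t-\xi\|_{L^2(\rho_t)}+o(\tau).
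\]
Letting $\tau\to0$ from both sides yields $|\frac d{dt}F(\rho_t)+\int E_t^*\cdot\xi\,d\rho_t|\le L\|v_t-\xi\|_{L^2(\rho_t)}$. Letting $\xi\to v_t$ proves \eqref{eq:chain-rule}.

\step{Step 3: characterization.}
By Theorem~\ref{thm:domain}, a curve of maximal slope satisfies (a). A curve satisfying (a) and (b) is in $AC^2$, since $|E^*|\le\M E$. In either case, \eqref{eq:formula} and \eqref{eq:chain-rule} give
\[
F(\rho_t)-F(\rho_0)+\frac12\int_0^t\bigl(|\rho'|^2+|\partial F|^2\bigr)\,ds=\frac12\int_0^t\!\!\int\Bigl(|v_s-E_s^*|^2+\frac{\Theta_s^2}{12}\Bigr)\,d\rho_s\,ds.
\]
So \eqref{eq:EDI} holds if and only if $v=E^*$ and $\Theta=0$ almost everywhere.

The ball averages of $E$ are gradients of $C^1$ functions and are dominated by $\M E$. They converge to $E^*$ in $L^2(\rho)$, so $E^*\in\mathrm{Tan}_\rho$. By uniqueness of the tangent velocity, $v=E^*$ is equivalent to (b). Next, $\Sigma$ is covered, up to a null set, by countably many $C^1$ hypersurfaces, while a measure with $\Theta=0$ charges no set of finite $\Hc^n$ measure. So $\Theta=0$ is equivalent to (c).

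A regularizing solution has $|\rho'|^2\le\dissip=|\partial F|^2$ for a.e.\ $t$, so \eqref{eq:flow} implies \eqref{eq:EDI}. Finally, $F$ is nonnegative and lower semicontinuous on a compact metric space, and its slope is a lower semicontinuous strong upper gradient. Under these hypotheses, every generalized minimizing movement from a finite-energy datum satisfies \eqref{eq:EDI} with equality \cite[Theorem~2.3.3]{AGS08}.
\end{proof}

\section{A density with small dissipation and infinite slope}\label{sec:counter}

We break the source repeatedly into much smaller discs. The field felt by a typical particle then performs a planar random walk, and we stop subdividing when that walk comes close to zero.

\begin{proof}[Proof of Proposition~\ref{prop:counter}]
We construct the density on $\T^2$ and extend it constantly in the other variables. It is enough to obtain the bound $6\ep$ in place of $\ep$.

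\step{Step 1: subdivision.}
Consider a probability density which is a positive constant on each of finitely many disjoint discs and zero elsewhere. Some of the discs are called active and the others frozen. For small $\ell$, partition each active disc into cells $Q$ of diameter $O(\ell)$, each containing a disc $B_\ell(c_Q)$. Replace the mass $m_Q\asymp\ell^2$ of each cell by the same mass, spread uniformly on $B_{r_Q}(c_Q)$, where $r_Q:=m_Q/(2\pi\ep)\asymp\ell^2$. Implied constants may depend on $\ep$ and on the given density.

A cell at distance $s\ge C\ell$ from $x$ changes the field at $x$ by $O(\ell^3/s^2)$. These changes sum to $O(\ell|\log\ell|)$. Each of the boundedly many nearer cells contributes $O(\ell)$, unless $x\in B_{\ell/2}(c_Q)$. In that case one must add the field of the new disc, which is
\[
\ep\,\frac{x-c_Q}{r_Q}\quad\text{inside the disc},\qquad\frac{m_Q(x-c_Q)}{2\pi|x-c_Q|^2}\quad\text{outside it}.
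\]
Its squared $L^2$ norm on $B_{\ell/2}(c_Q)$ is $O(\ell^4|\log\ell|)$, and there are $O(\ell^{-2})$ cells. So, as $\ell\downarrow0$, the change of the field tends to zero in $L^2(\T^2)$ and uniformly on the frozen discs. On each new disc it equals $\ep(x-c_Q)/r_Q+o(1)$.

\step{Step 2: iteration.}
Let $\rho_0$ be uniform on one active disc of radius $1/8$. Given $\rho_{j-1}$, whose field $E_{j-1}$ is continuous, apply Step~1 to obtain $\rho_j$. Take $\ell$ so small that $E_j-E_{j-1}$ is at most $2^{-j}\ep$ both in $L^2$ and uniformly on the frozen discs, and so that
\begin{equation}\label{eq:increment}
\Bigl|E_j(x)-E_{j-1}(y)-\ep\,\frac{x-c_Q}{r_Q}\Bigr|\le2^{-j}\ep\qquad\text{for all }x\in B_{r_Q}(c_Q),\ y\in Q.
\end{equation}
Freeze a new disc permanently if $|E_j|\le2\ep$ at one of its points, and call it active otherwise. By \eqref{eq:increment}, $|E_j|\le5\ep$ on a newly frozen disc. All later fields are then at most $6\ep$ there.

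\step{Step 3: the active mass tends to zero.}
Let $X_0$ have law $\rho_0$, and let $\xi_1,\xi_2,\dots$ be uniform on the unit disc, all independent. If $X_{j-1}$ lies in a frozen disc, put $X_j:=X_{j-1}$. Otherwise put $X_j:=c_Q+r_Q\xi_j$, where $Q$ is the cell containing $X_{j-1}$. Then $X_j$ has law $\rho_j$. If no $X_j$ lies in a frozen disc, summing \eqref{eq:increment} gives
\[
\bigl|E_0(X_0)+\ep(\xi_1+\dots+\xi_j)\bigr|>\ep\qquad\text{for all }j\ge1.
\]
A centered planar random walk with finite variance is recurrent \cite{CF51}. With steps uniform on a disc, it almost surely visits every nonempty open set. So this event has probability zero, and the active mass tends to zero.

Consequently, $\rho_j$ converges in $L^1$ to a probability density $\rho^\ep$ carried by the frozen discs. Its field satisfies $\|E-E_0\|_{L^2}\le\ep$, and $|E|\le6\ep$ $\rho^\ep$-a.e. In particular, $F(\rho^\ep)$ is finite and tends to $F(\rho_0)>0$ as $\ep\downarrow0$.

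\step{Step 4: the slope.}
We have $\dissip(\rho_0\mid1)>0$, since $\dv E_0>0$ on the initial disc. As $\rho^\ep\to\rho_0$ narrowly, Theorem~\ref{thm:relax} and Corollary~\ref{cor:consequences} give $\liminf_{\ep\downarrow0}|\partial F|^2(\rho^\ep)\ge\dissip(\rho_0\mid1)$. If the slope of $\rho^\ep$ were finite, absolute continuity and \eqref{eq:formula} would give $|\partial F|^2(\rho^\ep)\le36\ep^2$. This is impossible for small $\ep$.
\end{proof}

\section{Open problems and future directions}\label{sec:open}

We close with three questions that the results above do not answer.

\medskip\noindent\textbf{Regularization and uniqueness.}\quad
Theorem~\ref{thm:flows} places the solutions of \cite{CR26} and the JKO limits in one class, defined by the absence of sheets. We do not prove uniqueness in this class. A first step would be to decide whether every curve of maximal slope has a bounded density at positive times.

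\medskip\noindent\textbf{The threshold for the integral dissipation.}\quad
The identity $|\partial F|^2=\dissip$ holds on $L^{3d/(d+2)}$ and fails for some finite-energy densities in $L^1$. For which $p$ does it hold, as an identity in $[0,\infty]$, for all finite-energy densities in $L^p$?

\medskip\noindent\textbf{Other Riesz kernels.}\quad
For a kernel whose gradient is homogeneous of degree $-m$, scaling suggests a correction carried by $m$-dimensional sets. Lemmas~\ref{lem:local} and~\ref{lem:cell} rely on the locality of the Laplacian, and we do not know whether the slope remains lower semicontinuous for such kernels.

\end{document}
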